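# A TRACE PROOF OF JOHNSON'S THEOREM ON BAYESIAN UPDATING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Duda, Hart, and Nilsson [1] combine items of evidence by treating them as independent given a hypothesis and given its negation. Johnson [4] proved that when this is required for each of three or more exclusive and exhaustive hypotheses, no hypothesis can be updated by two of the items. His proof manipulates a quadratic identity imported from Pednault, Zucker, and Muresan [2]. We give a self-contained proof that replaces this algebra with a count. If two items update the same hypothesis, then the hypotheses correspond to $2\times2$ matrices of trace 1 whose sum is the identity. There are therefore exactly two hypotheses.

## BACKGROUND

Duda, Hart, and Nilsson [1] obtain the posterior odds on a hypothesis $H$ by multiplying the prior odds by one factor $P(E_j\mid H)/P(E_j\mid\overline H)$ for each observed proposition $E_j$. The rule rests on the independence of the $E_j$ given $H$ and given $\overline H$. Pednault, Zucker, and Muresan [2] asserted that imposing this on every member of a partition into more than two hypotheses makes all the evidence irrelevant. Glymour [3] disproved the assertion, and Johnson [4] found the correct statement: each hypothesis responds to at most one item of evidence. Heckerman [5] gives a short argument for a special case with three hypotheses, in which the evidence rules hypotheses out. Heckerman and Horvitz [6] apply the general theorem and refer to [4] for its proof.

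Johnson's is the only earlier proof of the full theorem that we know. It starts from the identity

$$
\begin{aligned}
&P(E_1)P(E_2)-P(E_1)P(E_2H_i)-P(E_1H_i)P(E_2)\\
&\qquad=P(E_1E_2)[1-P(H_i)]-P(E_1E_2H_i),
\end{aligned}
\tag{1}
$$

whose derivation is left to [2]. Summing (1) shows that $E_1$ and $E_2$ are unconditionally independent. That fact is substituted back into (1), conditional independence is applied again, and the resulting expression is factored.

Our proof uses instead three classical ideas. Independence of two propositions makes their $2\times2$ table of probabilities singular. A mixture of two such tables is a product of three matrices, as in latent structure analysis [7]; the determinant of this product is Reichenbach's covariance formula for a common cause [8]. Finally, projections that sum to the identity can be counted by taking traces, a device familiar from proofs of Cochran's theorem [9]. What we add is the observation that these ideas together yield Johnson's theorem. None of the cited results is assumed in the proof.

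The assumptions are those of [4]. There are hypotheses $H_1,\dots,H_n$ with

$$n>2, \tag{2}$$

$$\sum_{i=1}^n P(H_i)=1,\qquad P(H_iH_l)=0\quad(i\ne l), \tag{3}$$

and evidence propositions $E_1,\dots,E_m$. We need the independence assumptions only for pairs:

$$P(E_jE_k\mid A)=P(E_j\mid A)\,P(E_k\mid A)\qquad(j\neq k) \tag{4}$$

whenever $A$ is one of the $H_i$ or $\overline H_i$ and $P(A)>0$. We say that $E$ *updates* $H$ if

$$0<P(H)<1\quad\text{and}\quad P(E\mid H)\ne P(E\mid\overline H). \tag{5}$$

This is Johnson's notion, since the two conditional probabilities agree exactly when both equal $P(E)$.

## EXAMPLES

Two examples mark the limits of the theorem. The proof does not depend on them.

The first consists of two draws with replacement from one of two urns, as in [6].

| $H_i$: | $H_1$ | $H_2$ |
|---|---|---|
| $P(H_i)$: | 1/2 | 1/2 |
| $P(E_1\mid H_i)$: | 1/3 | 2/3 |
| $P(E_2\mid H_i)$: | 1/3 | 2/3 |
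| $P(E_1E_2\mid H_i)$: | 1/9 | 4/9 |

Each hypothesis is the negation of the other, so (4) holds. Both draws update both hypotheses, and thus (2) cannot be dropped.

The second is due to Johnson [4].

| $H_i$: | $H_1$ | $H_2$ | $H_3$ |
|---|---|---|---|
| $P(H_i)$: | 1/3 | 1/3 | 1/3 |
| $P(E_1\mid H_i)$: | 1/2 | 1/2 | 1/2 |
| $P(E_2\mid H_i)$: | 1/2 | 1/3 | 1/6 |
| $P(E_1E_2\mid H_i)$: | 1/4 | 1/6 | 1/12 |

Here $E_1$ is a fair coin toss independent of everything else, so (4) holds again. Since $E_2$ updates $H_1$, updating by a single item cannot be excluded.

## A TRACE ARGUMENT AGAINST MULTIPLE UPDATING

*Theorem* (Johnson [4]). Under (2)–(4), no hypothesis $H_i$ is updated by more than one of $E_1,\dots,E_m$.

*Proof.* Suppose that $E=E_j$ and $F=E_k$, with $j\ne k$, both update one of the hypotheses, call it $H$. For any proposition $A$ put

$$M(A)=\begin{pmatrix}P(A)&P(FA)\\ P(EA)&P(EFA)\end{pmatrix},$$

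and let $T=\sum_i M(H_i)$. By (3) and the additivity of $P$, we have $T=M(H_i)+M(\overline H_i)$ for every $i$.

If $A$ is one of the $H_i$ or $\overline H_i$, then $M(A)$ is singular: it is zero when $P(A)=0$, and otherwise (4) says that

$$M(A)=P(A)\begin{pmatrix}1\\ P(E\mid A)\end{pmatrix}\begin{pmatrix}1&P(F\mid A)\end{pmatrix}.$$

Adding the cases $A=H$ and $A=\overline H$ gives

$$T=\begin{pmatrix}1&1\\ P(E\mid H)&P(E\mid\overline H)\end{pmatrix}\begin{pmatrix}P(H)&0\\0&P(\overline H)\end{pmatrix}\begin{pmatrix}1&P(F\mid H)\\ 1&P(F\mid\overline H)\end{pmatrix}.$$

By (5) all three factors are invertible, and hence so is $T$.

Let $N_i=T^{-1}M(H_i)$. Both $N_i$ and $I-N_i=T^{-1}M(\overline H_i)$ are singular, so the $2\times 2$ matrix $N_i$ has eigenvalues 0 and 1, and its trace is 1. Since the $N_i$ sum to $I$,

$$n=\sum_{i=1}^n\operatorname{tr}N_i=\operatorname{tr}I=2,$$

contrary to (2). ∎

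## DISCUSSION

Each assumption has a direct meaning in the proof. Multiple updating makes $T$ invertible. Independence given $H_i$ supplies the eigenvalue 0 of $N_i$, and independence given $\overline H_i$ supplies the eigenvalue 1. Exclusiveness and exhaustiveness make the $N_i$ sum to $I$. Every hypothesis thus takes up one dimension of a two-dimensional space, which explains why the exceptional number of hypotheses is 2.

The argument shares with [2] and [4] a summation over the hypotheses. Indeed, since $\det T=P(EF)-P(E)P(F)$, the trace count also recovers the unconditional independence obtained there. But the identity (1) no longer has to be found and derived, and the substitution and factoring that follow it are gone. The two displayed matrix products only restate conditional independence and the law of total probability.

The count also applies to overlapping hypotheses. Suppose that (3) is replaced by the assumption that, with probability 1, exactly $r$ of the $n$ hypotheses are true. With $T=M(H)+M(\overline H)$ the proof is unchanged, except that the $N_i$ now sum to $rI$. Under (4), multiple updating is then possible only if $n=2r$. Johnson's theorem is the case $r=1$.
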